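# How Few Noisy Votes Reveal the Truth?

Claude

*Autonomous unpublished manuscript*

Caragiannis, Procaccia and Shah proved that every pairwise-majority consistent rule recovers the true ranking of $m$ alternatives, with probability $1-\epsilon$, from $O(\log(m/\epsilon))$ votes drawn from Mallows' model, and that this order is optimal. We strengthen their theorem in two directions. First, we replace the order of growth by a formula that is accurate to within *two votes* once $m/\epsilon$ is large. Second, we pass from Mallows' model to *all* noise models in which the probability of a vote is a nonincreasing function of its Kendall tau distance from the truth. Here the Kemeny rule can be far from optimal. We give a single polynomial-time rule that, without knowing the model, is within a constant factor of the best rule tailored to it, whenever the optimum is at most $m^{1-\Omega(1)}$ and $1/\epsilon$ is polynomial in $m$. We also give a formula for this optimum. Finally, for every such model with polynomial sample complexity, we determine the optimum up to a logarithmic factor.

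## 1. INTRODUCTION

Since Condorcet, votes have been studied as imperfect observations of a correct answer. When each observation must be paid for, as in crowdsourcing, a natural measure of a voting rule is the number of votes it needs to find that answer.

Caragiannis, Procaccia and Shah [2013], henceforth CPS, studied this measure for rankings. Their main quantitative result (Theorems 3.6 and 3.7 there) concerns the model of Mallows [1957] with fixed dispersion. Every *pairwise-majority consistent (PM-c)* rule succeeds with $O(\log(m/\epsilon))$ votes, and every rule needs $\Omega(\log(m/\epsilon))$.

CPS also argued that a rule should not depend on the exponential form of Mallows' model. They introduced *monotonic* noise models, which only require closer rankings to be more likely. For instance, a crowd with any distribution of Mallows dispersions is monotonic. For these models their guarantee is convergence to the truth, with no bound on the number of votes.

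This leaves three questions. Exactly how many votes does Mallows' model require? How many does a given monotonic model require? Can one rule be optimal for all of these models?

### 1.1. Our contribution

In Section 3 we show that, in Mallows' model, ranking $m$ alternatives takes essentially as many votes as getting $m-1$ independent Condorcet juries right. The required jury size, the optimal sample complexity, and the sample complexity of any PM-c rule differ by at most $2+O(\epsilon/(m(1-\varphi)^2))$, where $\varphi$ is the dispersion. The implied constant is absolute.

Section 4 contains our main result. We show that under any monotonic model, a vote at distance $D$ from the truth is worth $\ln(1+m^2/(D+1)^2)$, and that up to constant factors a total worth of $\ln m$ is necessary and sufficient. The lower bound applies to rules that know the model. The upper bound is attained by one new rule, which weights each vote by its distance to the nearest other vote. The result holds when the optimum is at most $m^{1-\gamma}$ and $\epsilon\ge m^{-1/\gamma}$, for any fixed $\gamma>0$. In this range the Kemeny rule may need $\Omega(N^2\log m)$ votes where $N$ suffice.

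In Section 5 we allow noisier models. We define an explicit quantity $\Psi$ and show that the optimum is between $\Omega(1/\Psi)$ and $O(\log(m/\epsilon)/\Psi)$ whenever it is polynomial in $m$. Both ends are attained.

### 1.2. Related work

Busa-Fekete et al. [2019] obtain order-optimal bounds for learning Mallows models. Tang [2019] bounds the error of the maximum likelihood ranking. In a model that allows incomplete votes, Fotakis et al. [2021] prove upper and lower bounds that scale as $\log(m/\epsilon)/(1-\varphi)^2$ and $\log(m/\epsilon)/\ln(1/\varphi)$. Mao and Wu [2022] obtain logarithmic sample complexity for mixtures of a fixed number of Mallows models. To our knowledge, no earlier result determines the sample complexity up to an additive constant, or gives matching bounds for general monotonic noise.

Caragiannis et al. [2014] show that the modal ranking rule is accurate in the limit for monotonic noise under any distance. Closest to Section 4 are Collas and Irurozki [2021], who separate two concentric Mallows populations using average distances between votes, and Meir et al. [2023], who weight workers by their average proximity to others. Our rule borrows their idea of inferring competence from proximity. Weighting by competence goes back at least to Nitzan and Paroush [1982]. Compton and Valiant [2025] study the analogous question of adapting to unknown unimodal noise on the real line.

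Our proofs also use the one-dependence of descents in Mallows' model [Borodin et al. 2010], the composition argument of Hollander et al. [1977], and the cube inequality of Enflo [1969]. We prove the forms that we need.

## 2. PRELIMINARIES

There are $m\ge2$ alternatives, and the true ranking is $\sigma^*=(a_1\succ\dots\succ a_m)$. Let $M=\binom m2$ and $h=\lfloor m/2\rfloor$. The pairs $\{a_i,a_{i+1}\}$ are *adjacent*, and the $h$ disjoint pairs $\{a_{2i-1},a_{2i}\}$ are *basic*. Exchanging $a$ and $b$ in a ranking $\sigma$ gives $\sigma_{a\leftrightarrow b}$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

### 2.1. Voting rules

A voting rule maps a list of rankings to a possibly random ranking. It is *PM-c* if it returns $\sigma$ whenever a strict majority agrees with $\sigma$ on every pair. The *Kemeny rule* minimizes the total Kendall tau distance to the votes and breaks ties uniformly.

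Fix a noise model, with independent votes. Let $N^r(\epsilon)$ be the least number of votes with which rule $r$ returns $\sigma^*$ with probability at least $1-\epsilon$, for every $\sigma^*$. Let $N^*(\epsilon)=\min_rN^r(\epsilon)$. The minimizing rule may depend on the model.

### 2.2. Noise models and distances

The Kendall tau distance $d(\sigma,\tau)$ counts the pairs on which $\sigma$ and $\tau$ disagree. We call a noise model *monotonic* if
$$\Pr[\sigma\mid\sigma^*]=g(d(\sigma,\sigma^*))$$
for a nonincreasing function $g$ that does not depend on $\sigma^*$. We set $g(k)=0$ for $k>M$. Mallows' model is the case $g(k)\propto\varphi^k$. We use the following standard facts.

**(F1)** If $a\succ b$ in both $\sigma$ and $\tau$, then $d(\sigma_{a\leftrightarrow b},\tau)\ge d(\sigma,\tau)+1$, with equality if $a,b$ are adjacent in $\tau$ [CPS, Lemma 3.5].

**(F2)** Let $S(k)$ and $V(k)$ count the rankings at distance exactly $k$ and at most $k$ from a fixed ranking. Then $\sum_kS(k)z^k=\prod_{j=1}^m[j]$, where $[j]=1+z+\dots+z^{j-1}$. Convolution preserves log-concavity of nonnegative sequences without internal zeros [Stanley 1989], so $S$ is log-concave.

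**(F3)** For integers $t\ge1$ and $0\le k\le t/2$,
$$ce^{-C(t/2-k)^2/t}\le\Pr[\mathrm{Bin}(t,\tfrac12)\le k]\le e^{-2(t/2-k)^2/t}.$$

Fix $t$ disjoint adjacent pairs. Swapping these pairs partitions the rankings into *orbits* of size $2^t$. By (F1), on each orbit $d(\sigma,\sigma^*)=u+B$, where $u$ depends only on the orbit and $B$ counts how many of the $t$ pairs $\sigma$ inverts. The number $A_t(u)$ of orbits with value $u$ therefore satisfies
$$\sum_uA_t(u)z^u=(1+z)^{-t}\prod_{j=1}^m[j],\tag{1}$$
whichever pairs were chosen. In Mallows' model, the orbit of a vote and the orientations of the $t$ pairs are independent, and each pair is inverted with probability $\varphi/(1+\varphi)$.

The next lemma is proved in Appendix A.

**LEMMA 2.1.** *For $k\ge1$, we have $S(k)\le(1+m/k)S(k-1)$ and $A_h(k)\le(1+2m/k)A_h(k-1)$.*

## 3. EXACT SAMPLE COMPLEXITY IN MALLOWS' MODEL

Let $\delta=(1-\varphi)/(1+\varphi)$ and $\rho=1-\delta^2$. Consider $n$ independent jurors, each correct with probability $(1+\delta)/2$. Let $\beta(n)$ be the probability that their majority errs, with ties settled by a fair coin. Let $J(x)$ be the least $n\ge1$ with $\beta(n)\le x$.

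**THEOREM 3.1.** *Let $\varphi\in(0,1)$, $\epsilon\in(0,1/2]$ and $\eta=1-(1-\epsilon)^{1/(m-1)}$. For every PM-c rule $r$, the integers $N^*(\epsilon)$, $N^r(\epsilon)$ and $J(\eta)$ lie in an interval of length*
$$2+\frac{C\epsilon}{m\delta^2}.$$
*In particular, if $m/\epsilon>C/\delta^2$, every PM-c rule is within two votes of optimal.*

We first record some estimates for juries. We have $\beta(2s)=\beta(2s-1)$, so $J$ takes odd values. Summing the gains from adding two jurors at a time gives
$$\beta(2s-1)=\frac\delta2\sum_{j\ge s}\binom{2j}j4^{-j}\rho^j .$$
It follows that
$$\beta(n+2)\le\rho\,\beta(n),\qquad \frac{\rho^s}{16\sqrt{1+\delta^2s}}\le\beta(2s-1)\le\rho^s.\tag{2}$$
For the lower bound, keep the terms with $j-s\le1/(2\delta^2)$, and use $\rho^{j-s}\ge1/2$ and $\binom{2j}j4^{-j}\ge1/(2\sqrt j)$.

**LEMMA 3.2.** *Suppose there are $n$ votes, and let $\beta=\beta(n)$.*

*(a) The Kemeny rule succeeds with probability at most $\min\{(1-\beta)^h,\ (1-\beta)^{m-1}+8m\beta^2\}$.*

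*(b) If $n$ is odd and $\beta\le1/40$, every PM-c rule succeeds with probability at least $(1-\beta)^{m-1}-Cm\beta^2$.*

PROOF. Let $E_i$ be the event that the majority errs on $\{a_i,a_{i+1}\}$, with independent coins for ties. Let $E_i^+\supseteq E_i$ be the event that at least half of the votes invert this pair. Then $\Pr[E_i]=\beta$ and $\Pr[E_i^+]\le2\beta$.

The relative order of $a_i,a_{i+1},a_{i+2}$ follows Mallows' model on three alternatives. So a vote inverts both adjacent pairs with probability
$$\frac{\varphi^3}{(1+\varphi)(1+\varphi+\varphi^2)}\le\Big(\frac\varphi{1+\varphi}\Big)^2.$$
Hence the conditional probability of $E_{i+1}^+$ is nonincreasing in the number of votes that invert the first pair. This gives $\Pr[E_i^+\cap E_{i+1}^+]\le4\beta^2$.

Let $F_j$ be the probability that none of $E_1,\dots,E_j$ occurs. The orbit of a vote under swapping $a_j,a_{j+1}$ determines the order of $a_1,\dots,a_{j-1}$. Thus $E_j$ is independent of $(E_1,\dots,E_{j-2})$, and for $j\ge2$,
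$$\beta F_{j-2}-4\beta^2\le F_{j-1}-F_j\le\beta F_{j-2}.$$
Since $0\le F_{j-2}-F_{j-1}\le\beta$, we get $|F_j-(1-\beta)F_{j-1}|\le4\beta^2$. By induction,
$$|F_{m-1}-(1-\beta)^{m-1}|\le4m\beta^2.\tag{3}$$

For (a), the Kemeny rule cannot return $\sigma^*$ if a strict majority inverts an adjacent pair. If $t$ disjoint adjacent pairs are tied, then at least $2^t$ rankings share the score of $\sigma^*$, so $\sigma^*$ is returned with probability at most $2^{-t}$. Applied to the basic pairs, this gives the first bound. Applied to all adjacent pairs, it gives the bound $F_{m-1}$ plus the probability that two overlapping adjacent pairs are tied. The latter is at most $4m\beta^2$, and (3) gives the second bound.

For (b), let $n=2s-1$. By (2), the assumption $\beta\le1/40$ forces $\delta^2s\ge1/2$. Mallows [1957] showed that
$$\Pr[a_i\succ a_{i+k}]=\frac{k+1}{1-\varphi^{k+1}}-\frac k{1-\varphi^k}.$$
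Write this probability as $(1+\delta_k)/2$, and let $\rho_k=1-\delta_k^2$ and $\varphi=e^{-2y}$. Then $\rho=\cosh^{-2}y$, and $\delta_k$ is the average over $[ky,(k+1)y]$ of
$$(x\coth x)'=\coth x-x/\sinh^2x .$$
This function is increasing, and it is at least $\coth x-1/\sinh x=\tanh(x/2)$. So for $k\ge2$ we have $\rho_k\le\rho_2$ and, by convexity of $\ln\cosh$, also $\rho_k\le\cosh^{-2}(ky/2)\le\rho^{k/2}$. Direct calculation gives $\delta_2=\delta(5-\delta^2)/(3+\delta^2)$, whence
$$\rho_2=\rho^2\,\frac{9-\delta^2}{(3+\delta^2)^2}\le\rho^2e^{-\delta^2/9}.$$
By (2), the probability that the majority errs on some non-adjacent pair is at most
$$m\sum_{k\ge2}\rho_k^s\le m\rho^{2s}\Big(3e^{-\delta^2s/9}+\sum_{k\ge5}e^{-(k-4)\delta^2s/2}\Big)\le Cm\rho^{2s}e^{-\delta^2s/9}\le Cm\beta^2.$$
Together with (3), this proves (b). □ (Lemma 3.2)

PROOF OF THEOREM 3.1. Note that $\epsilon/(m-1)\le\eta\le2\epsilon/(m-1)$. Let $\eta_0$ be a small absolute constant. If $\eta>\eta_0$, then $m/\epsilon$ is bounded. By (2) and a union bound over pairs, all three integers are then $O(1/\delta^2)$, and the claim follows. So assume $\eta\le\eta_0$. On $[0,2\eta]$, the function $(1-x)^{m-1}$ has slope at most $-cm$.

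The Kemeny rule attains $N^*=N^*(\epsilon)$ [CPS, Theorem 3.1]. The first bound in Lemma 3.2(a) gives $(1-\beta(N^*))^h\ge(1-\eta)^{2h}$, so $\beta(N^*)\le2\eta$. The second bound then gives $\beta(N^*)\le\eta+C_1\eta^2$ for an absolute constant $C_1$. After enlarging $C_1$, Lemma 3.2(b) shows that $r$ succeeds with probability at least $1-\epsilon$ whenever $n$ is odd and $\beta(n)\le\eta-C_1\eta^2$. Therefore
$$J(\eta+C_1\eta^2)\le N^*(\epsilon)\le N^r(\epsilon)\le J(\eta-C_1\eta^2).$$
The number $J(\eta)$ lies in the same interval. By (2), the length of the interval is at most
$$2\Big\lceil\delta^{-2}\ln\frac{1+C_1\eta}{1-C_1\eta}\Big\rceil\le2+\frac{C\eta}{\delta^2}.$$
□ (Theorem 3.1)

For fixed $\varphi$, the series for $\beta$ gives $\beta(n)=\Theta(\rho^{n/2}/\sqrt n)$. The optimal rule and all PM-c rules thus need
$$\frac{2\ln(m/\epsilon)-\ln\ln(m/\epsilon)}{\ln\big((1+\varphi)^2/(4\varphi)\big)}+O_\varphi(1)\quad\text{votes.}$$

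## 4. MOVING TO MONOTONIC NOISE

In a general monotonic model, some votes may be far more reliable than others. An optimal rule has to discover which ones.

### 4.1. The nearest-neighbor rule

Define the *weight* and the *worth* of a distance $k$ by
$$w(k)=\ln\Big(1+\frac m{k+1}\Big),\qquad\kappa(k)=\ln\Big(1+\frac{m^2}{(k+1)^2}\Big).$$
Note that $\kappa\le3\min\{w,w^2\}$ and $\kappa\le3\ln m$.

*Definition 4.1 (Nearest-Neighbor Rule).* Let $\sigma_1,\dots,\sigma_n$ be the votes and $\Lambda$ a cutoff. For each pair $\{a,b\}$ and each voter $v$, let
$$\nu_v=\min_{v'\ne v}\ \min\big\{d(\sigma_v,\sigma_{v'}),\ d(\sigma_v,(\sigma_{v'})_{a\leftrightarrow b})\big\}.$$
Give $v$ the weight $w_v=w(\nu_v)$ if $\nu_v\le\Lambda$, and weight $0$ otherwise. Decide between $a$ and $b$ by weighted majority. The rule $\mathrm{NN}_\Lambda$ sorts the alternatives by their number of strict wins, breaking ties arbitrarily. The rule $\mathrm{NN}$ uses $\Lambda=4m^{3/2}$.

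The rule NN runs in polynomial time and depends on neither the model nor $\epsilon$. The inner minimum ensures that swapping $a$ and $b$ in any vote changes no weight in the contest between $a$ and $b$.

Let $D_v=d(\sigma_v,\sigma^*)$, and write $D$ for the distance of a generic vote. Define
$$T(\epsilon)=\min\Big\{n:\ \Pr\Big[\sum_{v=1}^n\kappa(D_v)\ge\ln m\Big]\ge1-\epsilon\Big\}.$$
The inequalities of Markov and Chebyshev give $T(1/4)=\Theta(\ln m/\mathbb E\kappa(D))$.

**THEOREM 4.2.** *For every $\gamma\in(0,1)$ there are $C$ and $m_0$ with the following property. Let $m\ge m_0$ and $m^{-1/\gamma}\le\epsilon\le1/4$. In every monotonic noise model with $\min\{N^*(\epsilon),T(\epsilon)\}\le m^{1-\gamma}$,*
$$T(\epsilon)/C\ \le\ N^*(\epsilon)\ \le\ N^{\mathrm{NN}}(\epsilon)\ \le\ C\min\{N^*(\epsilon),T(\epsilon)\}.$$

The Kemeny rule has no such guarantee.

*Example 4.3.* Suppose that each voter is, with probability $\alpha\le1/16$, an expert who reports $\sigma^*$, and otherwise votes uniformly at random. Since $\kappa(0)\ge\ln m$, we have $T(1/4)=O(1/\alpha)$. So NN needs $O(1/\alpha)$ votes if, say, $\alpha\ge m^{-1/2}$.

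With probability at least $1/2$, at most $2\alpha n$ of $n$ voters are experts. Given such a set of experts, (F3) shows that the basic pairs are inverted by a strict majority independently, each with probability at least $ce^{-C\alpha^2n}$. The Kemeny rule therefore needs $\Omega(\alpha^{-2}\log m)$ votes.

For the rest of this section, constants may depend on $\gamma$, and $m$ is sufficiently large. We generate each vote in two steps. First draw a *radius* $R$ with $\Pr[R=k]=(g(k)-g(k+1))V(k)$. Then draw a uniform ranking from the ball of radius $R$ around $\sigma^*$. This reproduces the model, and $D\le R$.

### 4.2. Every rule needs enough worth

**LEMMA 4.4.** *If $n\le m^{1-\gamma}$, then every rule errs, for some true ranking, with probability at least $\frac12\Pr\big[\sum_{v\le n}\kappa(D_v)<\frac\gamma2\ln m\big]$.*

PROOF. We compare each ball with a Mallows model. For a radius $R$, let $\varphi_R=S(R)/S(R+1)$ if $S(R+1)>S(R)$, and $\varphi_R=1$ otherwise.

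In the first case, log-concavity shows that $\varphi_R^kS(k)$ is largest at $k=R$. So the Mallows normalizing constant is at most $(M+1)\varphi_R^RS(R)$. In the second case, $V(R)\ge\max_kS(k)\ge m!/(M+1)$. In both cases, the uniform distribution on the ball is pointwise at most $m^2$ times the Mallows distribution with dispersion $\varphi_R$. By Lemma 2.1,
$$\frac{(1+\varphi_R)^2}{4\varphi_R}\le1+\Big(\frac1{\varphi_R}-1\Big)^2\le e^{\kappa(R)}.$$

Choose the truth uniformly from the $2^h$ rankings obtained from a fixed ranking by swapping its basic pairs, and condition on the radii $R_1,\dots,R_n$. Suppose first that voter $v$ followed Mallows' model with dispersion $\varphi_{R_v}$. The orbits of the votes would carry no information, and the orientations of the basic pairs would form $h$ independent binary testing problems. If $P_0,P_1$ are the two distributions in one such problem, its Bayes error is
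$$\frac12\sum\min\{P_0,P_1\}\ge\frac14\Big(\sum\sqrt{P_0P_1}\Big)^2=\frac14\prod_v\frac{4\varphi_{R_v}}{(1+\varphi_{R_v})^2}\ge\frac14e^{-\sum_v\kappa(R_v)}.$$

Now return to the balls. If $\sum_v\kappa(R_v)<\frac\gamma2\ln m$, any rule succeeds with conditional probability at most
$$m^{2n}\exp(-hm^{-\gamma/2}/4)\le1/2.$$
The lemma follows because $\kappa(R_v)\le\kappa(D_v)$. □ (Lemma 4.4)

### 4.3. The nearest-neighbor rule needs no more

Let $Q=\lfloor m^{7/4}\rfloor$. The next lemma is proved in Appendix A.

**LEMMA 4.5.** *There is an absolute constant $c_0>0$ such that, for large $m$ and $0\le R\le Q$:*

*(a) $V(R-1)\le e^{-c_0w(R)}V(R)$.*

*(b) If $a\ne b$ and $\sigma$ is uniform on the ball of radius $R$, then $\sigma_{a\leftrightarrow b}$ lies in the ball with probability at most $e^{-c_0w(R)}$.*

Let $L=2+1/\gamma$, and fix an integer $R_0\ge\max\{2,16L/c_0\}$. Define $\ell(R)=\min\{R,Q\}/2$ for $R\ge R_0$, and $\ell(R)=0$ otherwise. For a vote $\sigma$ of radius $R$ and any fixed ranking $\tau$,
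$$\Pr[d(\sigma,\tau)<\ell(R)]\le m^{-4L}.\tag{4}$$
To see this, let $R\ge R_0$ and $R'=\min\{R,Q\}$. By Lemma 4.5(a), the probability is at most $V(\lfloor R'/2\rfloor)/V(R')\le e^{-c_0R'w(R')/2}$. The function $kw(k)$ is increasing and $w(R_0)\ge\frac12\ln m$, which gives (4).

If $R\le Q$ and $k\ge\ell(R)$, then $k+1\ge(R+1)/R_0$. Hence $w(k)\le R_0w(R)$ and $\kappa(k)\le R_0^2\kappa(R)$. Taking $\tau=\sigma^*$ in (4), we find that except with probability $m^{-4L}$,
$$\kappa(R)\,\mathbb 1[R\le2m^{3/2}]\ \ge\ R_0^{-2}\,\kappa(D)\,\mathbb 1[D\le m^{3/2}].\tag{5}$$

**LEMMA 4.6.** *There is a constant $\lambda_0\in(0,1]$ with the following property. Let $2\le n\le m^L$, $4m^{3/2}\le\Lambda\le m^{5/3}$ and $0<\lambda\le\lambda_0$. Given the radii, $\mathrm{NN}_\Lambda$ errs with probability at most*
$$m^{-L}+m^4\exp\Big(-c\lambda\sum_{R_v\le\Lambda/2}\kappa(R_v)+C\lambda^2\sum_{\Lambda/2<R_v\le2\Lambda}\kappa(R_v)\Big).$$

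PROOF. Fix $a,b$ with $a\succ b$ in $\sigma^*$. Let $\mathcal E$ be the event that $\nu_v\ge\ell(R_v)$ for all $v$. By (4), the probability that $\mathcal E$ fails for some pair of alternatives is at most $m^2n^2m^{-4L}\le m^{-L}$. On $\mathcal E$, we have $w_v=0$ if $R_v>2\Lambda$, and $w_v\le R_0w(R_v)$ otherwise.

Let $v_0$ be a voter of smallest radius. If $v\ne v_0$ and $R_v\le\Lambda/2$, the triangle inequality gives $\nu_v\le2R_v\le\Lambda$. Thus $w_v\ge w(R_v)/2$.

Condition on the unordered pairs $\{\sigma_v,(\sigma_v)_{a\leftrightarrow b}\}$ for all $v$. They determine the weights and the event $\mathcal E$. Call $v$ *free* if both rankings lie in its ball, and *forced* otherwise. By (F1), a forced voter prefers $a$. The preferences of free voters are independent fair coins. So the conditional probability that $a$ fails to win is at most
$$\prod_{v\text{ forced}}e^{-\lambda w_v}\prod_{v\text{ free}}\cosh(\lambda w_v).$$
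On $\mathcal E$, replace the weights by the bounds above. Each factor then depends only on whether its own voter is free, so the expectation factorizes. We bound the factors in turn.

Let $v\ne v_0$ have $R_v\le\Lambda/2$, and let $x=w(R_v)$. By Lemma 4.5(b), $v$ is free with probability $\pi\le e^{-c_0x}$. Its expected factor is
$$\mu=(1-\pi)e^{-\lambda x/2}+\pi\cosh(\lambda R_0x).$$
Choose a constant $x_1$ with $2R_0e^{-c_0x_1/2}\le1/4$. If $x\ge x_1$ and $2\lambda R_0\le c_0/2$, then
$$\mu\le e^{-\lambda x/2}\big(1+\pi(e^{2\lambda R_0x}-1)\big)\le e^{-\lambda x/2}\big(1+2\lambda R_0xe^{-c_0x/2}\big)\le e^{-\lambda x/4}.$$
If $x<x_1$, then $1-\pi\ge cx$, and for small $\lambda_0$,
$$\mu\le1-c\lambda x^2+\lambda^2R_0^2x^2\le e^{-c\lambda x^2/2}.$$
In both cases $\mu\le e^{-c\lambda\kappa(R_v)}$ for a suitable $c$.

If $\Lambda/2<R_v\le2\Lambda$, the factor is at most $\cosh(\lambda R_0w(R_v))\le e^{C\lambda^2\kappa(R_v)}$. If $R_v>2\Lambda$, it is $1$. Finally, for small $\lambda_0$ the factor of $v_0$ is at most $2m\le2m^2e^{-c\lambda\kappa(R_{v_0})}$. A union bound over the $M\le m^2/2$ pairs finishes the proof. □ (Lemma 4.6)

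PROOF OF THEOREM 4.2. Let $n_0$ be the least $n$ with $\Pr[\sum_{v\le n}\kappa(D_v)<\frac\gamma2\ln m]\le2\epsilon$. Clearly $n_0\le T(\epsilon)$. If $N^*(\epsilon)\le m^{1-\gamma}$, then Lemma 4.4 gives $n_0\le N^*(\epsilon)$. Otherwise $n_0\le T(\epsilon)\le m^{1-\gamma}<N^*(\epsilon)$. It therefore suffices to show that $T(\epsilon)$ and $N^{\mathrm{NN}}(\epsilon)$ are at most $Cn_0$.

Choose a large constant $j\ge2/\gamma$, and then a much larger constant $k$. Take $n=kn_0\le m$ votes, in $k$ batches of $n_0$. Since $2\epsilon\le1/2$, the probability that fewer than $j$ batches have worth at least $\frac\gamma2\ln m$ is at most $k^j(2\epsilon)^{k-j}\le\epsilon/2$. This proves $T(\epsilon)\le kn_0$.

The votes with $D_v>m^{3/2}$ have total worth at most $n/m\le1$. Likewise, the second sum in Lemma 4.6 is at most $1$. By (5), the first sum is at least $R_0^{-2}(\frac{j\gamma}2\ln m-1)$, except with probability $\epsilon/2+m^{1-4L}$. For large $j$, Lemma 4.6 with $\lambda=\lambda_0$ shows that NN errs with probability at most $\epsilon/2+3m^{-L}\le\epsilon$. □ (Theorem 4.2)

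## 5. A GENERAL CHARACTERIZATION

Lemma 4.4 loses a factor $m^2$ per vote, so it says nothing once there are more votes than alternatives. To go further we need a second quantity. Let $\tau^*$ be $\sigma^*$ with all basic pairs swapped, and define
$$K=\mathbb E\big[\min\{1,\kappa(D)\}\,\mathbb 1[D\le m^{3/2}]\big],\qquad H=1-\sum_\sigma\sqrt{\Pr[\sigma\mid\sigma^*]\Pr[\sigma\mid\tau^*]},$$
$$\Psi=K+H/m .$$
By (6) below, $\Psi$ can be computed from $g$ as a sum of $O(m^3)$ terms.

**THEOREM 5.1.** *Let $0<\epsilon\le1/4$. Every monotonic noise model has $N^*(\epsilon)\ge c/\Psi$. For every $\gamma\in(0,1)$ there are $C$ and $m_0$ such that, if $m\ge m_0$ and $\Psi\ge m^{-1/\gamma}$, then*
$$N^*(\epsilon)\le C\ln(m/\epsilon)/\Psi .$$

By the lower bound, the upper bound applies whenever $N^*(1/4)$ is polynomial in $m$. Both bounds are attained. Mallows' model with fixed $\varphi$ has $\mathbb ED=O(m)$, hence $\Psi=\Theta(1)$, and it needs $\Theta(\log(m/\epsilon))$ votes. Example 4.3 with $\alpha=1/16$ also has $\Psi=\Theta(1)$, but $N^*(1/4)=O(1)$.

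### 5.1. One comparison controls all wrong rankings

Let $f(k)=\sqrt{g(k)}$. For a ranking $\tau$, let $f_\tau$ be the unit vector with coordinates $f_\tau(\sigma)=f(d(\sigma,\tau))$, and write $f_*=f_{\sigma^*}$. If $\tau$ is obtained from $\sigma^*$ by swapping $t$ disjoint adjacent pairs, then $1-\langle f_*,f_\tau\rangle$ equals
$$H_t=1-\sum_uA_t(u)\sum_{b=0}^t\binom tbf(u+b)f(u+t-b).\tag{6}$$
This depends only on $t$, and $H_h=H$.

**LEMMA 5.2.** *The sequence $H_t$ is nondecreasing. If $H>0$, then $N^*(\epsilon)\le\lceil(2m/H)\ln(2m^2/\epsilon)\rceil$.*

PROOF. Suppose that $a\succ b$ in both $\sigma^*$ and $\tau$. Pairing each $\sigma$ with $\sigma_{a\leftrightarrow b}$ and using (F1) gives
$$\langle f_*,f_\tau\rangle-\langle f_*,f_{\tau_{a\leftrightarrow b}}\rangle=\sum_{\sigma:\,a\succ_\sigma b}\big(f_*(\sigma)-f_*(\sigma_{a\leftrightarrow b})\big)\big(f_\tau(\sigma)-f_\tau(\sigma_{a\leftrightarrow b})\big)\ge0 .$$
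Such swaps generate the Bruhat order with least element $\sigma^*$. So $\langle f_*,f_\tau\rangle$ is nonincreasing in this order. In particular, $H_t$ is nondecreasing.

Let $X$ and $X'$ be the operators that swap two disjoint collections of $t$ and $t'$ basic pairs. They are commuting self-adjoint involutions, so $(1-X)(1-X')$ is positive semidefinite. Evaluating this form at $f_*$ gives $H_{t+t'}\le H_t+H_{t'}$. Hence $H\le\lceil h/t\rceil H_t$, and so $H_t\ge tH/m$.

Call $i$ a *cut* of $\tau$ if $\tau$ and $\sigma^*$ have different sets of top $i$ alternatives. Identify $\sigma^*$ with the identity permutation. Every reduced word for $\tau$ contains the generator $(i,i+1)$ for each cut $i$, because the other generators preserve $\{1,\dots,i\}$.

If $\tau$ has $s$ cuts, choose $t=\lceil s/2\rceil$ of them with the same parity. Their generators are disjoint and form a reduced subword. By the subword property [Björner and Brenti 2005, Theorem 2.2.2], the product of such a subword lies below $\tau$ in the Bruhat order. Therefore
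$$\langle f_*,f_\tau\rangle\le1-H_t\le e^{-sH/(2m)}.$$

There are at most $m^s$ sets of $s$ cuts. Given its cuts, $\tau$ permutes consecutive blocks whose sizes $k_i$ satisfy $\sum_i(k_i-1)=s$, which leaves at most $\prod_ik_i!\le m^s$ choices. By Markov's inequality for the square root of the likelihood ratio, $n$ votes make $\tau$ at least as likely as $\sigma^*$ with probability at most $\langle f_*,f_\tau\rangle^n$. So the maximum likelihood rule errs with probability at most $\sum_{s\ge1}(m^2e^{-nH/(2m)})^s$. This is at most $\epsilon$ for the stated $n$. □ (Lemma 5.2)

### 5.2. Are these the only sources of information?

The next lemma shows that a vote carries no more information about the basic pairs than $K$ and $H$ account for. It is proved in Appendix B.

**LEMMA 5.3.** *Let the truth be uniform on the $2^h$ rankings obtained from a fixed ranking by swapping its basic pairs. The mutual information $I$ between the truth and one vote is at most $C(mK+H)$.*

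PROOF OF THEOREM 5.1. Draw the truth as in Lemma 5.3. A rule with error at most $1/4$ recovers each of $h$ independent fair bits with error at most $1/4$. By Fano's inequality, the votes then carry at least $h/8$ nats about the truth. Since $n$ conditionally independent votes carry at most $nI$, we get $n\ge h/(8I)\ge c/\Psi$.

For the upper bound, constants may depend on $\gamma$. If $H/m\ge K$, apply Lemma 5.2. Otherwise $K\ge\Psi/2\ge m^{-1/\gamma}/2$. Let
$$\Lambda_j=4^{j+1}m^{3/2},\qquad K_j=\mathbb E\big[\min\{1,\kappa(R)\}\,\mathbb 1[R\le\Lambda_j/2]\big].$$
The sequence $K_j$ is nondecreasing and at most $1$. By (5), $K_0\ge R_0^{-2}(K-m^{-4L})\ge cK$. There are $\Omega(\ln m)$ indices $j\ge0$ with $\Lambda_j\le m^{5/3}$, so one of them satisfies $K_{j+1}\le CK_j$.

Apply Lemma 4.6 with $\Lambda=\Lambda_j$, and average over the radii. For a small enough constant $\lambda$, the error is at most
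$$m^{-L}+m^4\big(1-c\lambda K_j+C\lambda^2K_{j+1}\big)^n\le m^{-L}+m^4e^{-c'nK},$$
where $c'>0$ is a constant. This is at most $1/m$ for $n=\lceil C\ln m/K\rceil\le m^L$.

Finally, run this rule on $2k-1$ independent batches and return the most frequent output. The error is at most $(4/m)^k$, which is at most $\epsilon$ for $k=\lceil2\ln(1/\epsilon)/\ln m\rceil$. In total this uses $O(\ln(m/\epsilon)/K)$ votes. □ (Theorem 5.1)

## 6. DISCUSSION

In Mallows' model with $m/\epsilon$ large, the choice among PM-c rules affects the sample complexity by at most two votes. Under general monotonic noise the choice of rule matters much more, and NN is optimal up to a constant factor in the range of Theorem 4.2.

We have not shown that one rule is optimal outside this range. The rules behind Theorem 5.1 depend on the model, and we do not claim that the maximum likelihood rule is efficient. That theorem also leaves a logarithmic gap for an individual model. Can the gap be closed by using the whole sequence $H_t$? What is the price of not knowing the model when votes outnumber alternatives, or when $\epsilon$ is superpolynomially small? The same questions can be asked for the footrule and maximum displacement distances, for which CPS proved accuracy in the limit.

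## A. THE GROWTH OF KENDALL TAU BALLS

PROOF OF LEMMA 2.1. Say that a polynomial $p(z)=\sum_kp_kz^k$ with nonnegative coefficients has *order* $r$ if $(k+1)p_{k+1}\le(k+r)p_k$ for all $k\ge0$. Equivalently, $(1-z)p'\le rp$ coefficientwise. By the product rule, orders add under multiplication. Each $[j]$ has order $1$, so $\prod_j[j]$ has order $m$. This gives the first claim.

By (1), the generating function of $A_h$ is the product over $j\le h$ of
$$[2j-1]\cdot(1+z^2+\dots+z^{2j-2}),$$
with an extra factor $[m]$ if $m$ is odd. The displayed polynomial has coefficients $p_k=\lfloor k/2\rfloor+1$ for $k\le2j-2$, and by symmetry they are nonincreasing afterwards. For $k<2j-2$ we have $p_{k+1}\le p_k+1$ and $k+1\le2p_k$, so it has order $3$. The product thus has order $3h+1$, which gives the second claim. □ (Lemma 2.1)

PROOF OF LEMMA 4.5. Let $U(k)$ count the rankings within distance $k$ of $\sigma^*$ that order a given adjacent pair correctly. By (1), its generating function is $(1-z)^{-1}\prod_{j=3}^m[j]$. So $U$ is log-concave, and $\omega(k)=U(k-1)/U(k)$ is nondecreasing. By (F1), $V(k)=U(k)+U(k-1)$.

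Write $\omega=\omega(R)$. Then $V(R-1)\le\omega V(R)$, and a uniform ranking from the ball inverts each adjacent pair with probability $\omega/(1+\omega)$.

No other pair is inverted more often. Indeed, for $j>i+1$, swapping $a_{i+1}$ and $a_j$ maps the rankings in the ball with $a_j\succ a_i\succ a_{i+1}$ injectively to rankings in the ball with $a_{i+1}\succ a_i\succ a_j$. By (F1), the probability in (b) is twice the probability that $\{a,b\}$ is inverted. It is therefore at most $2\omega/(1+\omega)\le\sqrt\omega$. It remains to prove $\omega\le e^{-cw(R)}$, which is trivial for $R=0$.

*Case 1: $1\le R\le m/8$.* A ranking in the ball inverts at most $R$ adjacent pairs, so $(m-1)\omega/(1+\omega)\le R$. Hence
$$\omega\le2R/m\le(1+m/R)^{-1/2}\le e^{-w(R)/2}.$$

*Case 2: $m/8<R\le Q$.* The number $U(R)$ counts the integer vectors $(x_3,\dots,x_m)$ with $0\le x_j<j$ and sum at most $R$. Let $k=\lceil100(1+R/m)\rceil=O(m^{3/4})$. Then
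$$U(km)\ge k^{m-k},\qquad U(R)\le\binom{R+m}m\le(ek/100)^m.$$
For large $m$ this gives $\omega^{-km}\ge U(km)/U(R)\ge e^m$. So $\omega\le e^{-1/k}$, and $1/k\ge m/(909R)\ge w(R)/909$. □ (Lemma 4.5)

## B. THE INFORMATION IN ONE VOTE

PROOF OF LEMMA 5.3. We use the orbits of the $h$ basic pairs and write $A=A_h$. Let $P$ be the orthogonal projection that averages a function over each orbit. The number $\langle f_*,f_*-Pf_*\rangle$ is an average of values $H_t$, so Lemma 5.2 gives
$$\|f_*-Pf_*\|^2=\langle f_*,f_*-Pf_*\rangle\le H.\tag{7}$$

By symmetry and Jensen's inequality,
$$I=\sum_\sigma f_*^2\ln\frac{f_*^2}{P(f_*^2)}\le2\sum_\sigma f_*^2\ln\frac{f_*}{Pf_*},$$
where terms with $f_*=0$ are omitted.

Write $d(\sigma,\sigma^*)=u+B$ as in Section 2.2. Let $\mu=\lfloor h/2\rfloor$, $x=(\mu-B)_+$ and $Y\sim\mathrm{Bin}(h,1/2)$. Since $f$ is nonincreasing, $Pf_*\ge f_*\Pr[Y\le B]$. By (F3), $\ln(f_*/Pf_*)\le C(1+x^2/h)$. Now use the elementary inequality
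$$\ln(1/z)\le1-z+4(1-z)^2\big(1+(\ln(1/z))_+\big),\qquad z>0,$$
with $z=Pf_*/f_*$. Together with (7), it gives
$$I\le CH+C\sum_\sigma(f_*-Pf_*)_+^2\,\frac{x^2}h .\tag{8}$$
For bounded $m$, the lemma follows from (7) and (8). Assume that $m$ is large, and split the sum in (8) into two parts.

*Part 1: distances at most $m^{3/2}$.* These terms total at most $\mathbb E[(x^2/h)\,\mathbb 1[D\le m^{3/2}]]$. Condition on $D=k$. If $k\le m$, then $x^2/h\le m\le Cm\min\{1,\kappa(k)\}$.

If $m<k\le m^{3/2}$, let $\psi=1+4m/k$. The conditional probability that $B=b$ is proportional to $\binom hbA(k-b)$. By Lemma 2.1, $A(k-b)\psi^b$ is nondecreasing in $b$ for $0\le b\le h$. So $B$ stochastically dominates $\mathrm{Bin}(h,1/(1+\psi))$, whose mean is within $hm/k$ of $h/2$. Hence
$$\mathbb E[x^2/h\mid D=k]\le\frac14+\frac{hm^2}{k^2}\le\frac{m^3}{k^2}\le Cm\min\{1,\kappa(k)\}.$$
Part 1 is therefore at most $CmK$.

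*Part 2: distances above $m^{3/2}$.* These terms belong to orbits with $u\ge m^{3/2}-h$. Let $\Delta(u)=\operatorname{Var}f(u+Y)$, so that (7) reads $\sum_u2^hA(u)\Delta(u)\le H$. Let $s=\lceil\sqrt h\rceil$.

The events $Y\le\mu$ and $Y\ge\mu+s$ both have probability at least $c$. Also, $f(u+\mu)$ is a median of $f(u+Y)$. Thus, for every $u\ge0$,
$$f(u+\mu)-f(u+\mu+s)\le C\sqrt{\Delta(u)},\qquad|f(u+\mu)-\mathbb Ef(u+Y)|\le\sqrt{\Delta(u)}.$$

Consider the rankings in an orbit with $(j-1)s<x\le js$, where $j\ge1$. By (F3), they form at most a fraction $e^{-2(j-1)^2}$ of the orbit. They satisfy $x^2/h\le4j^2$ and $f_*\le f(u+\mu-js)$. Telescoping in steps of $s$ and applying the Cauchy–Schwarz inequality gives
$$(f_*-Pf_*)_+^2\le Cj\sum_{i=0}^j\Delta(u-is).$$

Only values of $j$ with $js\le h$ occur, so $u-is\ge m^{3/2}/2$. Since $s\le\sqrt m$, Lemma 2.1 yields
$$A(u)\le(1+4/\sqrt m)^{is}A(u-is)\le e^{4i}A(u-is).$$
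Summing over orbits, Part 2 is at most
$$C\sum_{j\ge1}j^3e^{-2(j-1)^2}\sum_{i=0}^je^{4i}\sum_{u'}2^hA(u')\Delta(u')\le CH.$$
Substituting both parts into (8) gives $I\le C(mK+H)$. □ (Lemma 5.3)
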